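# Error estimates without the square-root loss for elliptic boundary control problems with interior state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic elliptic problems in two and three dimensions with Dirichlet or Neumann control on the whole boundary, no control bounds, and a pointwise state constraint on an arbitrary compact subset of the domain. If the state equation is solved with accuracy $\alpha$, the classical error bound without assumptions on the active set is $\sqrt\alpha$. We prove the bound $\alpha|\log\alpha|^p$, uniformly for bounded data, provided that the approximate states in the constraint solve the differential equation exactly in the domain. For finitely many actuators that resolve the boundary, $\sqrt\alpha$ reappears only with a factor smaller than any power of their resolution. For Neumann control of $-\Delta+1$ on convex polygons and polyhedra, linear finite elements with the constraint evaluated by Green's formula attain the order $h^2|\log h|^p$ for the state and $h^{3/2}$ for the control. For unmodified Lagrange elements and smooth coefficients, only the local interpolation error is subject to the square root, up to an arbitrarily small loss in the exponent. The proof applies quantitative unique continuation to the difference of the Lagrange multipliers.

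**Keywords:** elliptic boundary control, state constraints, error estimates, finite elements, semi-infinite optimization, unique continuation

**AMS Subject Classification:** 49M25, 49N10, 65N30, 35B60, 90C34

## 1. Introduction

In this paper, we show that, for suitable discretizations of elliptic boundary control problems, a pointwise state constraint in the interior costs only a logarithmic factor in the error. We treat linear-quadratic problems without control bounds. The control is either a function on the whole boundary or a combination of sufficiently many actuators.

Our starting point is the work of Merino, Neitzel and Tröltzsch [1]. For finitely many boundary actuators and states computed with accuracy $\alpha$, their Theorem 4.3 bounds the control error by $c\sqrt\alpha$. It gives $c\alpha$ if the active points are nondegenerate interior maxima and there are as many independent, strongly active constraints as controls. In boundary control, however, the maximum principle usually rules out such maxima, see Remark 1. This leaves open whether the full order can be reached.

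We answer this without any assumption on the active set. Suppose that the approximate states used in the constraint solve the differential equation exactly, so that only the boundary condition is in error. Let $\delta$ measure how well the actuators resolve the boundary, with $\delta=0$ for control functions. For Lipschitz domains, Lipschitz leading coefficients and small $\alpha,\delta$, Theorem 3.8 gives

$$
\|\bar u-\bar u^h\|_{L^2(\Gamma)}\le c\,\big(\|y_d\|_{L^2(\Omega)}+\|b\|_{C(K)}\big)\Big(\alpha|\log\alpha|^p+\sqrt\alpha\,e^{-\delta^{-1/p}}\Big).
$$

The target $y_d$, the continuous bound $b$ and the compact constraint set $K$ are arbitrary, and $c$ depends on $K$ only through its distance from the boundary. Thus many controls remove the square root, whereas [1] needs few. The theorem also carries the Aubin–Nitsche improvement over to the optimal state, and it has a version for approximate states that solve the equation only up to a small remainder.

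The usual argument bounds the squared error by $\int_K w\,d\nu$, where $w$ is a state error and $\nu$ is the difference of the multipliers. It then uses only that $\nu$ is bounded. We observe that, by the optimality conditions, the potential of $\nu$ is essentially as small outside $\Omega$ as the control error. Unique continuation carries this smallness, almost without loss, into a thin strip along the boundary. If $w$ solves the equation, then $\int_Kw\,d\nu$ depends only on the potential in that strip.

Let us relate this to earlier work. The full order is known for finitely many constraint points [2], and adaptive methods based on [1] are studied in [3]. General perturbation theory gives the exponent $1/2$, and Lipschitz estimates under additional regularity conditions [4, 5]. For distributed control functions, we refer to [6, 7]. Closest to our setting are the papers of Krumbiegel, Meyer and Rösch [8] on Neumann control and of Mateos and Neitzel [9] on Dirichlet control. Both admit control bounds and obtain orders not exceeding one. To our knowledge, no estimate beyond the square root was available for these problems with arbitrary active sets.

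Our tools are the three-ball inequality [10] and the duality between unique continuation and Runge approximation, whose quantitative form is developed by Rüland and Salo [11]. Extracting point values from a finite element solution by Green's formula is a classical technique, see [12].

Section 2 describes the setting, and Section 3 contains the general estimate. Section 4 applies it to finite elements, including a planar case with a fixed set of actuators and error $O(h^2)$. Section 5 shows that the extra terms in the general estimate cannot be omitted. Control bounds and control on only a part of the boundary are not covered, and we do not optimize the exponent $p$.

## 2. Problem setting and analysis

We consider

$$
(P)\qquad
\begin{cases}
\min\limits_{u\in U}\ \dfrac12\|y-y_d\|^2+\dfrac\kappa2\|u\|_\Gamma^2\\[1mm]
\text{subject to }\ Ay=0\ \text{ in }\Omega,\qquad \mathcal By=u\ \text{ on }\Gamma,\\
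\phantom{\text{subject to }}\ y(x)\le b(x)\quad\forall x\in K.
\end{cases}
$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and the index $\Gamma$ to $L^2(\Gamma)$.

**Assumption 2.1** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and Lipschitz with boundary $\Gamma$. The set $K\subset\Omega$ is compact, $b\in C(K)$, $y_d\in L^2(\Omega)$, $\kappa>0$, and $U$ is a closed subspace of $L^2(\Gamma)$. The operator is

$$Ay=-\operatorname{div}(\mathbf a\nabla y)+a_0y,$$

where $\mathbf a$ is symmetric, uniformly elliptic and Lipschitz on $\mathbb R^d$, and $0\le a_0\in L^\infty(\mathbb R^d)$. Either $\mathcal By=y|_\Gamma$ (Dirichlet case), or $\mathcal By=\partial_ny$ is the conormal derivative and $a_0\not\equiv0$ in $\Omega$ (Neumann case).

If $U$ is spanned by orthonormal actuators $e_1,\dots,e_M$, then $(P)$ is the boundary control problem of [1, Section 4] with $U_{ad}=\mathbb R^M$.

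We write $a[\cdot,\cdot]$ for the bilinear form of $A$ and call $H^1_{loc}$-solutions of $Aw=0$ *harmonic*. For a measure $\nu\in M(K)$, we put $\langle\nu,w\rangle=\int_Kw\,d\nu$ and denote its total variation by $\|\nu\|_M$. Further,

$$
\rho(x)=\operatorname{dist}(x,\Gamma),\qquad \Omega_r=\{x\in\Omega:\rho(x)>r\},\qquad \|w\|_*=\|\rho^3w\|.
$$

Unless stated otherwise, constants depend only on $\Omega$, $A$, $\kappa$ and a positive lower bound for $\operatorname{dist}(K,\Gamma)$. In particular, they do not depend on $U$. By interior regularity,

$$
\|w\|_{C(K)}\le c\|w\|_*\le c\|w\|\qquad\text{for }w\text{ harmonic in }\Omega. \tag{2.1}
$$

The control-to-state operator $S:L^2(\Gamma)\to L^2(\Omega)$ is bounded and has harmonic values. In the Dirichlet case it is defined by transposition, since $H^1_0$-solutions with right-hand side in $L^2(\Omega)$ have conormal derivative in $L^2(\Gamma)$ [13, Theorem 4.24]. For $\nu\in M(K)$, define $S^*\nu\in L^2(\Gamma)$ by $(S^*\nu,v)_\Gamma=\langle\nu,Sv\rangle$. By (2.1) and the Riesz representation theorem,

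$$
S^*\nu=S^*\phi_\nu\quad\text{for some }\phi_\nu\in L^2(\Omega)\text{ with }\|\phi_\nu\|\le c\|\nu\|_M. \tag{2.2}
$$

**Definition 2.2:** Let $P$ be the orthogonal projection of $L^2(\Gamma)$ onto $U$. The *resolution* of $U$ is

$$\delta=\|S(I-P)\|_{L^2(\Gamma)\to L^2(\Omega)}=\|(I-P)S^*\|_{L^2(\Omega)\to L^2(\Gamma)}.$$

Fix an open ball $B\supset\bar\Omega$. Let $G:L^2(B)\to H^2(B)\cap H^1_0(B)\subset C(\bar B)$ be the Dirichlet solution operator of $A$ on $B$, see [14]. If $\phi$ vanishes in $\Omega$, the trace theorem gives

$$
G\phi|_\Omega=Sv\quad\text{with}\quad v=\mathcal BG\phi,\quad\|v\|_\Gamma\le c\|\phi\|_{L^2(B)}. \tag{2.3}
$$

For $\chi\in C_c^\infty(\Omega)$ and $w$ of class $H^1$ near $\operatorname{supp}\chi$, put

$$[A,\chi]w=-\operatorname{div}(w\,\mathbf a\nabla\chi)-\mathbf a\nabla w\cdot\nabla\chi .$$

This function lies in $L^2$ and is supported in $\operatorname{supp}\nabla\chi$. The product rule yields

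$$
(\chi w-G[A,\chi]w,\phi)_{L^2(B)}=a[w,\chi G\phi]\qquad\forall\phi\in L^2(B). \tag{2.4}
$$

A Slater condition need not be assumed.

**Lemma 2.3:** *If $\delta$ is sufficiently small, there is $u_0\in U$ with $\|u_0\|_\Gamma\le c$ and $Su_0\le-3$ on $K$.*

**Proof:** Let $\phi$ be the indicator function of $B\setminus\Omega$. By the strong maximum principle, $G\phi>0$ on $\bar\Omega$. Hence (2.3) provides $v_0$ with $Sv_0\le-4$ in $\Omega$. For $u_0=Pv_0$, estimate (2.1) gives $\|Su_0-Sv_0\|_{C(K)}\le c\delta$. □

All problems below are positively homogeneous in $(y_d,b)$. We put

$$C_0=\|y_d\|+\|b\|_{C(K)}$$

and assume $C_0\le1$ in the auxiliary results and proofs. Let $f(u)=\frac12\|Su-y_d\|^2+\frac\kappa2\|u\|_\Gamma^2$.

**Proposition 2.4:** *If $\delta$ is sufficiently small, then $(P)$ has a unique solution $\bar u$, with state $\bar y=S\bar u$. There is a measure $\bar\mu\ge0$ on $K$ such that*

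$$
f'(\bar u)v+\langle\bar\mu,Sv\rangle=0\quad\forall v\in U,\qquad\langle\bar\mu,\bar y-b\rangle=0, \tag{2.5}
$$

*and $\|\bar u\|_\Gamma+\|\bar\mu\|_M\le c$.*

**Proof:** The function $f$ is strongly convex and $u_0$ is a Slater point. This gives existence, uniqueness and (2.5), see [15]. Since $\bar u$ minimizes the Lagrangian,

$$f(\bar u)\le f(u_0)+\langle\bar\mu,Su_0-b\rangle\le c-2\|\bar\mu\|_M.\qquad\square$$

**Remark 1:** In the setting of [1], let $x$ be an interior active point with negative definite Hessian. Then $A\bar y(x)>a_0(x)b$, which contradicts $A\bar y=0$ if $a_0b\ge0$. Thus, for boundary control with $a_0=0$ or $b\ge0$, Assumption 3.11 of [1] fails whenever the state constraint is active.

## 3. Discretization and convergence

We first describe a class of discretizations and recover the square-root estimate. We then improve it by unique continuation.

### 3.1. *The discrete problem*

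The objective and the constraint may use different approximations of the state. Given linear maps $S_h:U\to L^2(\Omega)$ and $R_h:U\to C(\Omega)$, we consider

$$
(P^h)\qquad
\begin{cases}
\min\limits_{u\in U}\ f_h(u):=\dfrac12\|S_hu-y_d\|^2+\dfrac\kappa2\|u\|_\Gamma^2\\[1mm]
\text{subject to }\ (R_hu)(x)\le b(x)\quad\forall x\in K.
\end{cases}
$$

Their error is measured by $\mathcal E(v)=\|Sv-S_hv\|+\|Sv-R_hv\|_*$.

**Assumption 3.1** There are numbers $\alpha,\beta>0$ and $\gamma\ge0$, depending on $h$, with $\alpha^2+\gamma\le\beta$ and

$$
\mathcal E(v)\le\alpha\|v\|_\Gamma\quad\forall v\in U,\qquad \mathcal E(PS^*\phi)\le\beta\|\phi\|\quad\forall\phi\in L^2(\Omega). \tag{3.1}
$$

Moreover, one of the following conditions holds.

**(H1)** Every $R_hv$ is harmonic in $\Omega$, and $\gamma=0$.

**(H2)** For every $\eta>0$ there are $c_\eta,h_\eta>0$ such that, for $h\le h_\eta$ and $v\in U$, some function $w$ harmonic in $\Omega_\eta$ satisfies $\|R_hv-w\|_{L^\infty(\Omega_\eta)}\le c_\eta\gamma\|v\|_\Gamma$.

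The number $\beta$ is the error for controls as regular as the optimal one. For $\alpha\le1$, the choice $\beta=c\alpha+\gamma$ is always possible, but $\beta$ is often much smaller than $\alpha$.

Throughout this section, $\beta$ and $\delta$ lie below a fixed positive threshold, and so does $h$ under (H2). In that case, constants and thresholds may also depend on the numbers $c_\eta,h_\eta$. Under either condition, interior regularity gives

$$
\|Sv-R_hv\|_{C(K)}\le c\big(\mathcal E(v)+\gamma\|v\|_\Gamma\big). \tag{3.2}
$$

**Proposition 3.2:** *Problem $(P^h)$ has a unique solution $\bar u^h$, with state $\bar y^h=S_h\bar u^h$. There is a measure $\bar\mu^h\ge0$ on $K$ such that*

$$
f_h'(\bar u^h)v+\langle\bar\mu^h,R_hv\rangle=0\quad\forall v\in U,\qquad\langle\bar\mu^h,R_h\bar u^h-b\rangle=0, \tag{3.3}
$$

*and $\|\bar u^h\|_\Gamma+\|\bar\mu^h\|_M\le c$.*

**Proof:** By (3.2), $R_hu_0\le-2$ on $K$. Now argue as for Proposition 2.4. □

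### 3.2. *Intermediate convergence analysis*

Let $\hat u$ minimize $f_h(u)+\langle\bar\mu,R_hu\rangle$ over $U$. This discrete problem has no constraint, and its optimality condition is

$$
f_h'(\hat u)v+\langle\bar\mu,R_hv\rangle=0\qquad\forall v\in U. \tag{3.4}
$$

**Lemma 3.3:** *We have*

$$\|\hat u-\bar u\|_\Gamma\le c(\alpha+\gamma),\qquad\|S_h\hat u-\bar y\|+\|R_h\hat u-\bar y\|_*\le c\beta .$$

**Proof:** For $u,v\in U$, put

$$
\begin{aligned}
\ell(u,v)&=f'(u)v-f_h'(u)v+\langle\bar\mu,(S-R_h)v\rangle\\
&=((S-S_h)u,Sv)+(S_hu-y_d,(S-S_h)v)+\langle\bar\mu,(S-R_h)v\rangle .
\end{aligned}
$$

For bounded $u$, estimate (3.2) implies

$$
|\ell(u,v)|\le c\big(\mathcal E(u)\|v\|_\Gamma+\mathcal E(v)+\gamma\|v\|_\Gamma\big). \tag{3.5}
$$

Let $e=\hat u-\bar u$. By (2.5) and (3.4),

$$\kappa\|e\|_\Gamma^2\le(f_h'(\hat u)-f_h'(\bar u))e=\ell(\bar u,e)\le c(\alpha+\gamma)\|e\|_\Gamma ,$$

which is the first estimate.

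By (2.5) and (2.2), $\bar u=PS^*\bar\phi$ with $\|\bar\phi\|\le c$. Hence

$$\mathcal E(\hat u)\le\mathcal E(\bar u)+\alpha\|e\|_\Gamma\le c\beta .$$

Given $\phi\in L^2(\Omega)$, let $z\in U$ solve

$$\kappa(z,v)_\Gamma+(Sz,Sv)=(\phi,Sv)\qquad\forall v\in U.$$

Then $\|z\|_\Gamma\le c\|\phi\|$ and $z=\kappa^{-1}PS^*(\phi-Sz)$, so $\mathcal E(z)\le c\beta\|\phi\|$. From (2.5), (3.4) and (3.5), we obtain

$$(\phi,Se)=(f'(\hat u)-f'(\bar u))z=\ell(\hat u,z)\le c\beta\|\phi\|.$$

Thus $\|Se\|\le c\beta$. Together with $\mathcal E(\hat u)\le c\beta$, this proves the second estimate. □

**Lemma 3.4:** *Let $\xi=\|\bar u^h-\hat u\|_\Gamma$ and $\nu=\bar\mu^h-\bar\mu$. Then*

$$
\kappa\xi^2\le\langle\nu,R_h\hat u-\bar y\rangle, \tag{3.6}
$$

$$
|\langle\nu,R_hv\rangle|\le c\,\xi\,\|v\|_\Gamma\qquad\forall v\in U. \tag{3.7}
$$

**Proof:** Subtracting (3.3) from (3.4) gives

$$\kappa(\hat u-\bar u^h,v)_\Gamma+(S_h(\hat u-\bar u^h),S_hv)=\langle\nu,R_hv\rangle .$$

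This implies (3.7). For $v=\hat u-\bar u^h$, it yields $\kappa\xi^2\le\langle\nu,R_h\hat u-R_h\bar u^h\rangle$. By feasibility and complementarity,

$$\langle\nu,R_h\bar u^h-\bar y\rangle=\langle\bar\mu^h,b-\bar y\rangle+\langle\bar\mu,b-R_h\bar u^h\rangle\ge0 .$$

Adding the two inequalities proves (3.6). □

Using only $\|\nu\|_M\le c$ in (3.6), one obtains the classical bound $\xi\le c\sqrt\beta$. The improvement comes from (3.7).

### 3.3. *Improved error estimate*

We use the three-ball inequality in the following form [10, Theorem 1.10].

**Proposition 3.5:** *Let $0<c_0<1$. There are $\tau\in(0,1)$ and $c>0$, depending only on $A$ and $c_0$, such that for $0<r\le1$ every harmonic $q\in H^1(B_{4r}(x))$ satisfies*

$$\|q\|_{L^2(B_{3r}(x))}\le c\,\|q\|_{L^2(B_{c_0r}(x))}^\tau\|q\|_{L^2(B_{4r}(x))}^{1-\tau}.$$

Since $\Omega$ is Lipschitz, there are $c_0,r_0\in(0,1)$ such that $B_r(z)\setminus\Omega$ contains a ball of radius $c_0r$ whenever $z\in\Gamma$ and $r\le r_0$. We decrease $r_0$ so that $2r_0\le\operatorname{dist}(\Gamma,K\cup\partial B)$, and put

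$$\eta_j=5^{-j}r_0,\qquad\theta_j=(1-\tau)^j .$$

**Lemma 3.6:** *Let $j\ge1$, $\nu\in M(K)$, and let $w$ be harmonic in $\Omega_{\eta_j/4}$. Then, with $c$ independent of $j$,*

$$
|\langle\nu,w\rangle|\le c\,\eta_j^{-2}\,\|w\|_{L^2(\Omega_{\eta_j/4})}\,\|S^*\nu\|_\Gamma^{1-\theta_j}\,\|\nu\|_M^{\theta_j}. \tag{3.8}
$$

**Proof:** Define the potential $q\in L^2(B)$ of $\nu$ by

$$(q,\phi)_{L^2(B)}=\langle\nu,G\phi\rangle\qquad\forall\phi\in L^2(B).$$

Then $\|q\|_{L^2(B)}\le c\|\nu\|_M$. The potentials of the mollifications of $\nu$ are harmonic outside small neighborhoods of $K$ and converge weakly to $q$. By Caccioppoli's inequality, $q$ is therefore harmonic in $B\setminus K$. Testing with functions that vanish in $\Omega$ and using (2.3), we find

$$
q_0:=\|q\|_{L^2(B\setminus\Omega)}\le c\|S^*\nu\|_\Gamma .
$$

Next we propagate this bound across $\Gamma$. Let $T_r=\{x\in\mathbb R^d:\rho(x)<r\}$ and $5r\le r_0$. Choose a maximal $r$-separated set $\{z_i\}\subset\Gamma$ and balls $B_{c_0r}(z_i')\subset B_r(z_i)\setminus\Omega$. The balls $B_{3r}(z_i')$ cover $T_r$. The balls $B_{4r}(z_i')$ lie in $T_{5r}$, and their overlap is bounded in terms of $d$. We square the three-ball inequalities at the points $z_i'$, sum, and apply Hölder's inequality. This gives

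$$\|q\|_{L^2(T_r)}\le c_1\,q_0^\tau\,\|q\|_{L^2(T_{5r})}^{1-\tau}$$

with $c_1\ge1$ independent of $r$. By induction on $j$,

$$
\|q\|_{L^2(T_{\eta_j})}\le c_1^{1/\tau}q_0^{1-\theta_j}\|q\|_{L^2(B)}^{\theta_j}\le c\,\|S^*\nu\|_\Gamma^{1-\theta_j}\|\nu\|_M^{\theta_j}. \tag{3.9}
$$

Finally, write $\eta=\eta_j$. Choose $\chi\in C_c^\infty(\Omega_{\eta/2})$ with $\chi=1$ on $\Omega_{3\eta/4}$ and $|\nabla^i\chi|\le c\eta^{-i}$ for $i=1,2$. The function $[A,\chi]w$ is supported in $T_\eta$, and Caccioppoli's inequality gives

$$\|[A,\chi]w\|\le c\eta^{-2}\|w\|_{L^2(\Omega_{\eta/4})}.$$

Since $w$ is harmonic, (2.4) shows that $\chi w=G[A,\chi]w$. Hence

$$\langle\nu,w\rangle=\langle\nu,\chi w\rangle=(q,[A,\chi]w),$$

and (3.8) follows from (3.9). □

For $0<t\le1/e$, we define a decreasing function $L(t)\ge1$ by

$$
L(t)=|\log t|^{p_0}\ \text{ under (H1)},\qquad L(t)=t^{-\varepsilon/8}\ \text{ under (H2)}.
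$$

Here $p_0=5\log5/|\log(1-\tau)|$, and $\varepsilon\in(0,1)$ is arbitrary but fixed. Under (H2), constants and thresholds may depend on $\varepsilon$.

**Corollary 3.7:** *For $v\in U$, $v'\in L^2(\Gamma)$, $\nu\in M(K)$ and $0<t\le1/e$,*

$$
|\langle\nu,R_hv-Sv'\rangle|\le cL(t)\,\|R_hv-Sv'\|_*\big(\|S^*\nu\|_\Gamma+t\|\nu\|_M\big)+c\gamma\|v\|_\Gamma\|\nu\|_M. \tag{3.10}
$$

**Proof:** We use the elementary inequalities

$$
\|g\|_{L^2(\Omega_{\eta_j/4})}\le c\eta_j^{-3}\|g\|_*,\qquad
\|S^*\nu\|_\Gamma^{1-\theta_j}\|\nu\|_M^{\theta_j}\le t^{-\theta_j}\big(\|S^*\nu\|_\Gamma+t\|\nu\|_M\big).
$$

Under (H1), let $j\ge1$ be minimal with $\theta_j|\log t|\le1$. Then $t^{-\theta_j}\le e$. Moreover, $\theta_{j-1}|\log t|\ge1$, which implies $\eta_j^{-5}\le c|\log t|^{p_0}$. Lemma 3.6, applied to $R_hv-Sv'$, gives (3.10).

Under (H2), fix $j$ with $\theta_j\le\varepsilon/8$, and let $w$ be the harmonic approximation of $R_hv$ on $\Omega_{\eta_j/4}$. Then

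$$|\langle\nu,R_hv-w\rangle|\le c\gamma\|v\|_\Gamma\|\nu\|_M,\qquad\|w-Sv'\|_{L^2(\Omega_{\eta_j/4})}\le c\|R_hv-Sv'\|_*+c\gamma\|v\|_\Gamma .$$

Apply Lemma 3.6 to $w-Sv'$. In the term containing $\gamma$, use $\|S^*\nu\|_\Gamma\le c\|\nu\|_M$. □

**Theorem 3.8:** *Let Assumptions 2.1 and 3.1 hold. Put $p=3p_0$, which depends only on $\Omega$ and $A$, and*

$$
\Theta=\begin{cases}\beta|\log\beta|^p+\sqrt\beta\,\exp(-\delta^{-1/p})&\text{under (H1)},\\[1mm]
\beta^{1-\varepsilon}+\sqrt\beta\,\delta^{1/\varepsilon}+\sqrt\gamma&\text{under (H2)},\end{cases}
$$

*where $\varepsilon\in(0,1)$ is arbitrary and the terms containing $\delta$ vanish for $\delta=0$. If $\beta$ and $\delta$, and under (H2) also $h$, are sufficiently small, then*

$$
\|\bar y-\bar y^h\|+\|\hat u-\bar u^h\|_\Gamma\le cC_0\Theta,\qquad\|\bar u-\bar u^h\|_\Gamma\le cC_0(\alpha+\Theta).
$$

*The constant and the thresholds are independent of $y_d$, $b$ and $U$, and depend on $K$ only through $\operatorname{dist}(K,\Gamma)$.*

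**Proof:** Let $\xi$ and $\nu$ be as in Lemma 3.4, and put $\sigma=\|S^*\nu\|_\Gamma$. Recall that $\|\nu\|_M\le c$. From (3.6), (3.10) and Lemma 3.3,

$$
\xi^2\le cL(t)\beta(\sigma+t)+c\gamma. \tag{3.11}
$$

To estimate $\sigma$, let $v\in L^2(\Gamma)$ with $\|v\|_\Gamma=1$, and write

$$(S^*\nu,v)_\Gamma=\langle\nu,R_hPv\rangle-\langle\nu,R_hPv-Sv\rangle .$$

Since $\|R_hPv-Sv\|_*\le\alpha+c\delta$, estimates (3.7) and (3.10) give

$$
\sigma\le c\xi+c_2L(t)(\alpha+\delta)(\sigma+t)+c\gamma. \tag{3.12}
$$

Define $t_\delta$ by $L(t_\delta)=\delta^{-1/2}$, with $t_\delta=0$ for $\delta=0$. Choose $t=\max\{\beta,t_\delta\}$, which is at most $1/e$ for small $\beta$ and $\delta$. Then

$$L(t)(\alpha+\delta)\le\sqrt\beta\,L(\beta)+\sqrt\delta\le\frac1{2c_2}$$

for small $\beta$ and $\delta$. As $\gamma\le\beta\le t$, inequality (3.12) yields $\sigma\le c(\xi+t)$. We insert this into (3.11) and apply Young's inequality:

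$$
\xi\le c\Big(\beta L(\beta)+\sqrt{\beta\,tL(t)}+\sqrt\gamma\Big).
$$

If $t=\beta$, the middle term is at most $\beta L(\beta)$. Otherwise it is at most $c\sqrt\beta\,t_\delta^{1/4}$, because $tL(t)\le c\sqrt t$. Under (H1) and for small $\delta$,

$$t_\delta^{1/4}=\exp\big(-\tfrac14\delta^{-1/(2p_0)}\big)\le\exp(-\delta^{-1/p}).$$

Under (H2), $t_\delta^{1/4}=\delta^{1/\varepsilon}$. In both cases $\xi\le c\Theta$. The assertions now follow from Lemma 3.3, the uniform boundedness of $S_h$, and $\gamma\le\beta\le\Theta$. □

## 4. Finite-element discretizations

**Assumption 4.1** The domain $\Omega$ is a Lipschitz polygon or polyhedron with a shape-regular, quasi-uniform family of simplicial meshes of size $h$. The space $Y^h$ consists of the continuous piecewise polynomials of degree $k\ge1$.

Constants may now also depend on $k$ and on the mesh regularity. We denote Lagrange interpolation by $i_h$, and the $L^2(\Gamma)$-projection onto the traces of $Y^h$ by $Q_h$. All integrals are assumed to be evaluated exactly.

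For constant coefficients, (H1) can be achieved by Green's formula. Let $\Phi$ be the standard fundamental solution of $A$ and $\Phi_x=\Phi(\cdot-x)$. A harmonic $y\in H^1(\Omega)$ with $\partial_ny\in L^2(\Gamma)$ satisfies

$$
y(x)=(\partial_ny,\Phi_x)_\Gamma-(y,\partial_n\Phi_x)_\Gamma,\qquad x\in\Omega. \tag{4.1}
$$

Cutting off $\Phi_x$ inside $B_{\rho(x)/2}(x)$, we obtain a smooth function $\psi_x$ with

$$
\psi_x=\Phi_x\ \text{ near }\Gamma,\qquad\|\psi_x\|_{C^2(\bar\Omega)}\le c\rho(x)^{-3}. \tag{4.2}
$$

This explains the weight in $\|\cdot\|_*$.

The unmodified choice $R_h=S_h$ satisfies (H2). To show this, we use the interior estimates of Nitsche and Schatz [16] and of Schatz and Wahlbin [17].

**Proposition 4.2:** *Let the coefficients be smooth in $\Omega$, let $D'\Subset D\Subset\Omega$ be open, and let $s\ge0$ be an integer. Suppose that $w$ is smooth near $\bar D$, that $v^h\in Y^h$, and that $a[w-v^h,\phi^h]=0$ for all $\phi^h\in Y^h$ supported in $D$. Then, for small $h$ and with $c$ depending also on $D',D,s$,*

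$$
\begin{aligned}
\|w-v^h\|_{H^1(D')}&\le ch^k\|w\|_{H^{k+1}(D)}+c\|w-v^h\|_{H^{-s}(D)},\\
\|w-v^h\|_{L^\infty(D')}&\le ch^{k+1}|\log h|\,\|w\|_{W^{k+1,\infty}(D)}+c\|w-v^h\|_{L^2(D)}.
\end{aligned}
$$

**Lemma 4.3:** *Let the coefficients be smooth in $\Omega$ and let $\eta>0$. Suppose that $v^h\in Y^h$ satisfies $a[v^h,\phi^h]=0$ for all $\phi^h\in Y^h\cap H_0^1(\Omega)$. For $h\le h_\eta$, there is a function $w$ harmonic in $\Omega_\eta$ with*

$$\|v^h-w\|_{L^\infty(\Omega_\eta)}\le c_\eta h^{k+1}|\log h|\,\|v^h\|.$$

**Proof:** Let $\|v^h\|=1$ and $D_i=\Omega_{i\eta/7}$ for $i=1,\dots,7$. Constants may depend on $\eta$. Proposition 4.2 with $w=0$ gives $\|v^h\|_{H^1(D_1)}\le c$.

Choose $\chi_1\in C_c^\infty(D_1)$ equal to one on $D_2$, and put $w_1=G[A,\chi_1]v^h$. This function is bounded in $L^2(B)$ and harmonic in $D_2$, so its derivatives are bounded on $D_3$. Let $\phi\in C_c^\infty(D_3)$ and $\psi=\chi_1G\phi$. By (2.4) and interior regularity,

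$$(v^h-w_1,\phi)=a[v^h,\psi-i_h\psi]\le ch^k\|\psi\|_{H^{k+1}}\le ch^k\|\phi\|_{H^{k-1}}.$$

Proposition 4.2 with $s=k-1$ now gives $\|v^h-w_1\|_{H^1(D_4)}\le ch^k$.

We repeat the construction with $\chi_2\in C_c^\infty(D_4)$ equal to one on $D_5$, and put $w=G[A,\chi_2]v^h$. For $\phi\in L^2(D_5)$ and $\psi=\chi_2G\phi$, harmonicity of $w_1$ yields

$$(v^h-w,\phi)=a[v^h-w_1,\psi-i_h\psi]\le ch^{k+1}\|\phi\|.$$

The function $w$ is harmonic in $D_5$, with bounded derivatives on $D_6$. The second estimate of Proposition 4.2, for $D_7\Subset D_6$, completes the proof. □

### 4.1. *Neumann control*

Define $S_hv\in Y^h$ by $a[S_hv,\phi^h]=(v,\phi^h)_\Gamma$ for all $\phi^h\in Y^h$. For constant coefficients, (4.1) suggests

$$
(R_hv)(x)=(Q_hv,\Phi_x)_\Gamma-(S_hv,\partial_n\Phi_x)_\Gamma. \tag{4.3}
$$

Both maps depend only on $Q_hv$. For $U=L^2(\Gamma)$, the control $\bar u^h$ is therefore the trace of a finite element function.

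**Assumption 4.4** Let $\Gamma_i$ be the faces of $\Omega$. For some $\lambda\in(1/2,1]$, the solution of $Az=\phi$, $\partial_nz=g$ and the operator $S$ satisfy

$$
\|z\|_{H^{1+\lambda}(\Omega)}\le c\Big(\|\phi\|+\sum_i\|g\|_{H^{1/2}(\Gamma_i)}\Big),\qquad\|Sv\|_{H^{3/2}(\Omega)}\le c\|v\|_\Gamma. \tag{4.4}
$$

Either $U=L^2(\Gamma)$, in which case we put $H=0$, or $U$ is spanned by the hat functions of a shape-regular, quasi-uniform mesh of size $H$ on $\Gamma$. This mesh need not be related to that of $Y^h$.

For $A=-\Delta+1$, condition (4.4) holds with $\lambda=1$ on convex polygons and polyhedra. On a polygon with largest angle $\omega>\pi$, it holds for every $\lambda\in(1/2,\pi/\omega)$; see [18–20].

**Theorem 4.5:** *Let Assumptions 2.1, 4.1 and 4.4 hold in the Neumann case. For sufficiently small $h$ and $H$,*

$$\|\bar y-\bar y^h\|\le cC_0\Theta_h,\qquad\|\bar u-\bar u^h\|_\Gamma\le cC_0\big(h^{\lambda+1/2}+\Theta_h\big)$$

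*in each of the following situations. The terms containing $H$ vanish for $H=0$.*

*(a) The coefficients are constant, $k=1$, $R_h$ is given by (4.3), and*

$$\Theta_h=h^{2\lambda}|\log h|^p+h^\lambda\exp(-H^{-1/(3p)}).$$

*(b) The coefficients are smooth in $\Omega$, $R_h=S_h$, $\varepsilon\in(0,1)$, and*

$$\Theta_h=h^{2\lambda-\varepsilon}+h^\lambda H^{1/\varepsilon}+h^{(k+1)/2}|\log h|^{1/2}.$$

**Proof:** Let $e=Sv-S_hv$. By Céa's lemma and (4.4),

$$\|e\|_{H^1(\Omega)}\le ch^{1/2}\|v\|_\Gamma,\qquad\|e\|_{H^1(\Omega)}\le ch^\lambda\|v\|_{H^{1/2}(\Gamma)}.$$

With $z$ as in (4.4), Galerkin orthogonality gives

$$
|(e,\phi)+(e,g)_\Gamma|=|a[e,z]|\le ch^\lambda\|e\|_{H^1(\Omega)}\Big(\|\phi\|+\sum_i\|g\|_{H^{1/2}(\Gamma_i)}\Big). \tag{4.5}
$$

In case (a), it follows from (4.1)–(4.3) and (4.5) that

$$
|(Sv-R_hv)(x)|=|(v,\psi_x-Q_h\psi_x)_\Gamma-(e,\partial_n\psi_x)_\Gamma|\le c\rho(x)^{-3}\big(h^2\|v\|_\Gamma+h^\lambda\|e\|_{H^1(\Omega)}\big).
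$$

In both cases, therefore,

$$\mathcal E(v)\le ch^{\lambda+1/2}\|v\|_\Gamma,\qquad\mathcal E(v)\le ch^{2\lambda}\|v\|_{H^{1/2}(\Gamma)}.$$

The function $S^*\phi$ is the trace of the solution with data $\phi$ and $g=0$, so $\|S^*\phi\|_{H^{1/2}(\Gamma)}\le c\|\phi\|$. The standard stability and approximation properties of $P$ give

$$\|PS^*\phi\|_{H^{1/2}(\Gamma)}\le c\|\phi\|,\qquad\delta\le cH^{1/2}.$$

In case (a), condition (H1) holds. In case (b), Lemma 4.3 gives (H2) with $\gamma=h^{k+1}|\log h|$. Hence Assumption 3.1 is satisfied with $\alpha=ch^{\lambda+1/2}$ and $\beta=c'h^{2\lambda}+\gamma$. Apply Theorem 3.8, in case (b) with $\varepsilon/2$ in place of $\varepsilon$. □

Consider $U=L^2(\Gamma)$ and $A=-\Delta+1$. On convex domains, part (a) gives $h^2|\log h|^p$ for the state and $h^{3/2}$ for the control, whereas the square-root bound is $h$. On nonconvex polygons, the square-root bound is $h^\lambda$. For the unmodified method, part (b) improves the state error to $h|\log h|^{1/2}$ with linear elements and to $h^{2\lambda-\varepsilon}$ with cubic elements.

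### 4.2. *Dirichlet control*

Let $\Omega$ be convex, $k=1$, and let the coefficients be constant. As in [1, Section 4], we first let $U$ be a finite-dimensional space of traces of $C^2$-functions. Choose $\Lambda\ge1$ such that every $v\in U$ has an extension $g$ with $\|g\|_{C^2(\bar\Omega)}\le\Lambda\|v\|_\Gamma$. The discrete state $S_hv=y^h\in Y^h$ is that of [1]:

$$y^h=i_hg\ \text{ on }\Gamma,\qquad a[y^h,\phi^h]=0\quad\forall\phi^h\in Y^h\cap H^1_0(\Omega).$$

With the boundary nodes $x_j$ and their nodal basis functions $\phi_j$, we put

$$
(R_hv)(x)=\sum_ja[y^h,\phi_j]\,\Phi_x(x_j)-(y^h,\partial_n\Phi_x)_\Gamma. \tag{4.6}
$$

**Theorem 4.6:** *In this setting, if $\Lambda h^2$ and $\delta$ are sufficiently small, then*

$$\|\bar u-\bar u^h\|_\Gamma\le cC_0\Big(\Lambda h^2|\log h|^p+\sqrt\Lambda\,h\exp(-\delta^{-1/p})\Big).$$

**Proof:** Let $y=Sv$ and $e=y-y^h$. By convexity, $\|y\|_{H^2(\Omega)}\le c\|g\|_{C^2}$, and hence $\|e\|_{H^1(\Omega)}\le ch\|g\|_{C^2}$. If $z\in H^2(\Omega)\cap H_0^1(\Omega)$ solves $Az=e$, then

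$$\|e\|^2=a[e,z-i_hz]-(g-i_hg,\partial_nz)_\Gamma\le ch^2\|g\|_{C^2}\|e\|.$$

With $\psi=\psi_x$, formulas (4.1) and (4.6) read

$$y(x)=a[y,\psi]-(y,\partial_n\psi)_\Gamma,\qquad(R_hv)(x)=a[y^h,i_h\psi]-(y^h,\partial_n\psi)_\Gamma .$$

Subtracting and integrating by parts, we find

$$y(x)-(R_hv)(x)=(e,A\psi)+(\partial_ny,\psi-i_h\psi)_\Gamma-a[e,\psi-i_h\psi].$$

By (4.2), each term is bounded by $ch^2\rho(x)^{-3}\|g\|_{C^2}$. Thus Assumption 3.1 holds with (H1), and with $\alpha$ and $\beta$ constant multiples of $\Lambda h^2$. Theorem 3.8 gives the assertion. □

For the rest of this section, $\Omega$ is a convex polygon and $A=-\Delta$. Then $S^*\phi=-\partial_nz$, where $z\in H^2(\Omega)\cap H^1_0(\Omega)$ solves $-\Delta z=\phi$, and it is known [21] that

$$
\|S^*\phi\|_{H^{1/2}(\Gamma)}\le c\|\phi\|. \tag{4.7}
$$

As an example, let $U$ consist of the continuous functions that are polynomials of a given degree on each edge, and let $M=\dim U$. Markov's inequality gives $\Lambda\le cM^5$, and (4.7) gives $\delta\le cM^{-1/2}$. A number of actuators growing like a suitable power of $|\log h|$ therefore yields the order $h^2$ up to logarithms.

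If $K$ has an analytic boundary, a fixed set of actuators suffices. Here we use one-sided interpolation, a classical device for Chebyshev systems [22] that also appears in super-resolution [23].

**Theorem 4.7:** *In the setting of Theorem 4.6, let $\Omega$ be a convex polygon, $A=-\Delta$, and let $b\ne0$ be constant. Let $K$ be the closed region bounded by a regular analytic Jordan curve. For every $y_d\in L^2(\Omega)$ there is $\delta_1>0$ such that, for each fixed $U$ with $\delta\le\delta_1$ and all small $h$,*

$$\|\bar u-\bar u^h\|_\Gamma\le ch^2 .$$

*Here $\delta_1$ may depend on all data except $U$, and $c$ may also depend on $U$.*

**Proof:** By the maximum principle, we may replace $K$ by $\Sigma=\partial K$ in both problems. We identify $\Sigma$ analytically with a circle, and denote by $Z(g)$ the number of zeros of $g$ on $\Sigma$, counted with multiplicity. Rolle's theorem shows:

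$$
\text{if }g_i\to g\text{ in }C^\infty(\Sigma)\text{ and }Z(g)<\infty,\text{ then }Z(g_i)\le Z(g)\text{ for large }i. \tag{4.8}
$$

Let $u_\infty$ solve $(P)$ with control space $L^2(\Gamma)$. Suppose that $Su_\infty=b$ on $\Sigma$. Then $Su_\infty\equiv b$ in $\Omega$, and hence $u_\infty\equiv b$. By (2.5) and (2.2), $\partial_nz=\kappa b$ for some $z\in H^2(\Omega)\cap H^1_0(\Omega)$. The trace of $\nabla z$ is then $\kappa b$ times the unit normal. It jumps at the corners, so it is not in $H^{1/2}(\Gamma)$, a contradiction. By analyticity, $N_0:=Z(b-Su_\infty)$ is finite.

We claim that the following holds for small $\delta$:

1. The state $\bar y$ has at most $N_0$ active points on $\Sigma$.
2. For each $N\le N_0$, the space $SU|_\Sigma$ contains a subspace $W_N$ of dimension $2N+1$ whose nonzero elements satisfy $Z(w)\le2N$.

It suffices to verify this for large $i$ along any sequence of spaces $U_i$, with projections $P_i$ and resolutions tending to zero. The optimal control for $U_i$ solves $(P^h)$ with control space $L^2(\Gamma)$ and $S_h=R_h=SP_i$. By Theorem 3.8, it converges to $u_\infty$. The states then converge in $C^\infty(\Sigma)$, and (4.8) gives the first claim.

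Every trigonometric polynomial on $\Sigma$ extends harmonically to a neighborhood of $K$. By Runge's theorem, it is a limit in $C^\infty(\Sigma)$ of harmonic polynomials. Since $SP_iv\to Sv$ for every $v$, it is also a limit of functions $w_i\in SU_i$. Approximate in this way a basis of the trigonometric polynomials of degree at most $N$. Nonzero such polynomials have at most $2N$ zeros. Thus (4.8) and compactness of the unit sphere of coefficients give the second claim.

Now fix $U$, and let $x_1,\dots,x_N$ be the active points. Consider the map

$$W_N\to\mathbb R^{2N},\qquad w\mapsto(w(x_j),w'(x_j))_{j\le N}.$$

Its kernel has dimension one, since a larger kernel would contain a nonzero function with an additional zero. Hence the map is onto. The kernel is spanned by a function $w_0\ge0$ that has zeros of order exactly two at the $x_j$ and no other zeros.

Given $g\in C^2(\Sigma)$, we interpolate its values and derivatives at the $x_j$ and add $c\|g\|_{C^2}w_0$. By Taylor's formula, this produces $v\in U$ with

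$$Sv\ge g\ \text{ on }\Sigma,\qquad Sv(x_j)=g(x_j),\qquad\|v\|_\Gamma\le c\|g\|_{C^2(\Sigma)}.$$

Take $g=R_h\hat u-\bar y$. This function is harmonic in $\Omega$, so Lemma 3.3 gives $\|g\|_{C^2(\Sigma)}\le ch^2$. Since $\bar\mu^h\ge0$ and $\bar\mu$ is supported in the active points, Lemma 3.4 and (3.2) yield

$$\kappa\xi^2\le\langle\nu,g\rangle\le\langle\nu,Sv\rangle=\langle\nu,R_hv\rangle+\langle\nu,(S-R_h)v\rangle\le c(\xi+h^2)h^2 .$$

Thus $\xi\le ch^2$, and Lemma 3.3 completes the proof. □

Finally, we consider control functions and the unmodified method. The order proved in [9] for the control approaches $1/2$ as the largest angle approaches $\pi$. The state converges faster.

**Theorem 4.8:** *Let Assumptions 2.1 and 4.1 hold in the Dirichlet case, with $\Omega$ a convex polygon, $A=-\Delta$, $k=1$ and $U=L^2(\Gamma)$. Let $S_hv=R_hv$ be the discrete harmonic extension of $Q_hv$. Then, for every $\varepsilon\in(0,1)$ and small $h$,*

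$$\|\bar y-\bar y^h\|\le c_\varepsilon C_0h^{1-\varepsilon}.$$

**Proof:** Let $s\in\{0,1/2\}$. Estimate (4.7) gives

$$\|S(v-Q_hv)\|\le\|(I-Q_h)S^*\|\,\|v-Q_hv\|_\Gamma\le ch^{1/2+s}\|v\|_{H^s(\Gamma)}.$$

By the Aubin–Nitsche argument and the stability of the discrete harmonic extension,

$$\|SQ_hv-S_hv\|\le ch\|Q_hv\|_{H^{1/2}(\Gamma)}\le ch^{1/2+s}\|v\|_{H^s(\Gamma)}.$$

With (4.7) and Lemma 4.3, Assumption 3.1 therefore holds with (H2), $\alpha=ch^{1/2}$, $\beta=c'h$ and $\gamma=h^2|\log h|$. Apply Theorem 3.8. □

## 5. Examples

We show that the logarithm, the term $\sqrt\gamma$ and the term containing $\delta$ cannot be omitted from Theorem 3.8. The examples are perturbations allowed by Assumption 3.1; they are not lower bounds for a particular finite element method.

Throughout, $\Omega$ is the unit disc with variable $z=|z|e^{i\varphi}$. We take the Dirichlet case with $A=-\Delta$, $\kappa=b=1$ and $S_h=S$.

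### 5.1. *Example $E_1$*

Let $U=L^2(\Gamma)$, $K=\{|z|=r\}$ with $0<r<1$, and $y_d=3+1/\pi$. Then (2.5) holds with $\bar u=1$ and $\bar\mu=d\varphi/2\pi$.

For $m\ge1$, put $s=r^m/16$, and let $w\in C(\bar\Omega)$ agree with $-s\operatorname{Re}z^m$ on $K$. Define

$$R_hv=Sv+\frac{(v,1)_\Gamma}{2\pi}\,w .$$

The control $\bar u^h=1+s\cos m\varphi$ satisfies $R_h\bar u^h=1$ on $K$. With $\omega_m=\pi+\pi/(2m+2)<4$, the measure

$$\bar\mu^h=\Big(1-s^2\omega_m-\frac{\omega_m}8\cos m\varphi\Big)\frac{d\varphi}{2\pi}$$

is nonnegative, and testing with the Fourier modes verifies (3.3). Hence the control error equals $\sqrt\pi\,s$.

First take $w=-s\operatorname{Re}z^m$ in all of $\Omega$. Then (H1) holds with $\alpha$ and $\beta$ of order $\|w\|_*\sim sm^{-7/2}$. As $m\to\infty$, the control error is of order $\beta|\log\beta|^{7/2}$. A logarithmic factor is therefore necessary.

Next take $w=-s\min\{|z|,r_1\}^m\cos m\varphi$ with $r\le r_1<1$. Then (H2) holds with $\alpha,\beta,\gamma$ of order $(rr_1)^m$, and the control error is of order

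$$\gamma^{\vartheta},\qquad\vartheta=\frac{\log r}{\log(rr_1)}<1 .$$

For $r_1=r$, this is $\sqrt\gamma$. For $r_1>r$, the perturbation is harmonic in a neighborhood of $K$, and a power is still lost. Thus (H1) cannot be weakened to harmonicity on a fixed interior subdomain.

### 5.2. *Example $E_2$*

Fix $N\ge1$, and let $U$ consist of the trigonometric polynomials of degree at most $N$. Constants may depend on $N$. For small $\zeta>0$, let $K$ consist of the points

$$x_0=(0,\zeta),\qquad x_j=\Big(\frac{j}{2N+2},0\Big),\quad j=1,\dots,N+1 .$$

We identify measures on $K$ with vectors and put $\mathcal H=I+PS^*S$ on $U$.

The evaluations at the points of $K$ are linearly independent on $SU$ for $\zeta>0$, and dependent for $\zeta=0$. Hence the smallest eigenvalue $s^2$ of the symmetric matrix $\nu\mapsto(S\mathcal H^{-1}PS^*\nu)|_K$ is positive and tends to zero with $\zeta$. Let $\nu$ be a corresponding unit eigenvector. Then $\|PS^*\nu\|_\Gamma\sim s$, and in particular $\sum_j\nu_j=O(s)$. For small $\zeta$, the vectors

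$$\bar\mu^h=2(1,\dots,1)-2\Big(\sum_j\nu_j\Big)\nu,\qquad\bar\mu=\bar\mu^h-\nu$$

are nonnegative, and $\bar\mu^h$ is orthogonal to $\nu$.

Choose $y_d\in SU$ with $PS^*y_d=\mathcal H1+PS^*\bar\mu$. This target stays bounded as $\zeta\to0$, and $\bar u=1$ solves $(P)$. Let $w$ be the real part of the complex Lagrange polynomial with values $s^2\nu_j$ at the $x_j$. Put

$$\bar u^h=1-\mathcal H^{-1}PS^*\nu,\qquad R_hv=Sv+\frac{(v,\bar u^h)_\Gamma}{\|\bar u^h\|_\Gamma^2}\,w .$$

Then $R_h\bar u^h=1$ on $K$ and $\langle\bar\mu^h,w\rangle=0$, so (3.3) holds. Condition (H1) is satisfied with $\alpha$ and $\beta$ of order $s^2$, whereas $\|\bar u-\bar u^h\|_\Gamma\sim s$. For each of these fixed actuator spaces, an estimate that is uniform in $K$ and $y_d$ must therefore contain a term proportional to $\sqrt\beta$.
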